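# Two-level designs from quaternary codes can save a logarithmic factor in run size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quaternary code (QC) designs are known to beat regular designs for some sizes. This paper asks how many runs a nonregular design can save. For infinitely many $m$, we use quaternary codes to construct a two-level design with $m$ factors and strength about $m/2$ such that every regular design with $m$ factors and at least the same strength has more than $(\log_2 m)/33$ times as many runs. These designs have more than $2^m/m$ runs, and among designs of that size the order $\log m$ is best possible. For almost all $m$, a factor of order at least $\sqrt{\log m}$ is attained. For each constant $L$, a second family is given whose resolution exceeds, by a power of $m$ depending on $L$, that of every regular design with at most $L$ times as many runs.

## 1. Introduction

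A fractional factorial design trades runs against aliasing. Once the number of factors and the required resolution are fixed, the natural measure of cost is the run size.

Regular designs, which are specified by defining relations, are not always the cheapest. Hadamard matrices give smaller designs of resolution III and IV for many numbers of factors. At higher resolution, Stinson and Massey (1995) showed that the Kerdock codes have parameters that no regular design attains. Surveys are given by Hedayat, Sloane and Stufken (1999) and Xu, Phoa and Wong (2009). In the two-level examples known to us, the proved saving in runs is a bounded factor. Levenshtein's (1961) Hadamard codes beat linear codes by an unbounded factor, but that comparison concerns minimum distance and not strength.

Quaternary codes are a rich source of nonregular designs; see Xu and Wong (2007), Phoa and Xu (2009) and Zhang et al. (2011). Phoa (2012) expressed the wordlengths of a QC design as linear functions of a frequency vector, called $k$-equations. He exhibited a $2^{14-6}$ design of generalized resolution 6.5, against 5 for regular designs, and extended it periodically. By the duality of Hammons et al. (1994), each better-than-linear code listed by Kiermaier, Wassermann and Zwanzger (2015) also yields a QC design that beats the regular designs of its size.

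We show that the saving is unbounded, and we find its largest possible order among designs with at least $2^m/m$ runs. Our designs are not QC designs in the strict sense. They come from branching a QC design on one column of each generated pair, which removes every $k$-equation whose index has an entry 2. They are very large, and their purpose is to establish how far regular designs can be from optimal.

Section 2 fixes the notation and Section 3 gives the construction. Section 4 compares the designs with regular designs, first in run size and then in resolution. Section 5 is a summary, and the proofs are in Section 6.

## 2. Definitions and notation

A design $D$ with $m$ factors is a nonempty multiset of runs in $\{1,-1\}^m$. A nonempty set of columns is a *word* if the product of these columns has nonzero mean over $D$. The absolute value of that mean is its *aliasing index*. If the shortest words have length $r$ and their largest aliasing index is $\rho$, the generalized resolution is $R(D)=r+1-\rho$ [Deng and Tang (1999)]. For an integer $d$, the condition $R(D)\ge d$ means that $D$ is an orthogonal array of strength $d-1$.

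A $2^{m-p}$ design has $m$ factors and $2^{m-p}$ runs. A design without words has infinite resolution, and the full factorial counts as regular. Define the *saving* of $D$ by
$$
S(D)=\frac{\text{least run size of a regular design with $m$ factors and resolution}\ge\lfloor R(D)\rfloor}{\text{run size of }D}.
$$

Two published bounds are used. A design with $\mu2^m$ runs and $R(D)\ge d$, where $1\le d\le m$, satisfies
$$
\mu\ge 1-\frac{m}{2d} \tag{1}
$$
[Friedman (1992), Bierbrauer (1995)]. A regular $2^{m-p}$ design of resolution at least $d$ satisfies
$$
m\ge g(p,d):=\sum_{j=0}^{p-1}\lceil d/2^j\rceil \tag{2}
$$
[Griesmer (1960)].

For positive integers $p$ and $d$, write
$$
2d=\sigma2^p-u,\qquad 0\le u<2^p, \tag{3}
$$
with integers $\sigma$ and $u$. Let $b(u)$ be the number of ones in the binary expansion of $u$. For $j<p$ we have $\lceil d/2^j\rceil=\sigma2^{p-1-j}-\lfloor u/2^{j+1}\rfloor$, so
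$$
g(p,d)=2d-\sigma+b(u). \tag{4}
$$

For a function $f$ on $Z_4^p$, put $\hat f(w)=\sum_x f(x)\,\mathrm i^{\,w\cdot x}$, where $\mathrm i^2=-1$. Call $f$ *symmetric* if $f(x)=f(-x)$. Sets are identified with their indicator functions, and $\delta_0$ is the indicator of the origin. Let
$$
\Omega_p=\{0,1,3\}^p,\qquad B_p=\{0,2\}^p .
$$
Then $\hat B_p=2^p\delta_0$ on $\Omega_p$, and $\hat W\ge0$ for every subgroup $W$.

A *frequency vector* is a symmetric function $f$ from $Z_4^p$ to the nonnegative integers. It defines a design with $m=\hat f(0)$ factors as follows.

- Each pair $\{x,-x\}$ with $2x\ne0$ receives $f(x)$ pairs of factors. The levels of such a pair are read as an element $z\in Z_4$ through the Gray map $0\to(1,1)$, $1\to(1,-1)$, $2\to(-1,-1)$, $3\to(-1,1)$. The pair contributes $zx$.
- Each $x$ with $2x=0$ receives $f(x)$ single factors. Such a factor at level $(-1)^z$ contributes $zx$.

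Let $\pi:\{1,-1\}^m\to Z_4^p$ be the sum of the contributions, and set
$$
D(f)=\pi^{-1}(\{0,1\}^p),\qquad k_w=\frac{m-\hat f(w)}2 .
$$

To see the link with QC designs, suppose that $f(x)$ is even whenever $2x=0$. Take a matrix $V$ whose rows, together with their negatives, have frequencies $f$. Then the $k_w$ are the $k$-equations of Phoa (2012) for the QC design generated by $(V,I)$. The design $D(f)$ is obtained from that design by keeping the runs with level 1 in columns $1,3,\dots,2p-1$ and deleting the first $2p$ columns. Branching on a single column was used by Phoa and Xu (2009).

## 3. Some rules and a theorem on branched quaternary-code designs

The first rule says that only the $k$-equations indexed by $\Omega_p$ matter.

**Rule 1.** *Let $d\ge1$ be an integer. If $k_w\ge d$ for all nonzero $w\in\Omega_p$, then $D(f)$ is a $2^{m-p}$ design with $R(D(f))\ge d$. The same holds for $\pi^{-1}(\{0,1\}^p+v)$ for every $v\in B_p$.*

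Solomon and Stiffler (1965) attain (2) by removing from $\sigma B_p$ one subgroup for each binary digit of $u$. Each subgroup contains the origin once, which accounts for the term $b(u)$ in (4). We will remove four digits while paying only three times at the origin.

The device is the symmetric set
$$
T_1=\{000,200,020,002\}\cup\{111,333\}\cup\{123,132,213,231,312,321\}\subset Z_4^3 .
$$
It is invariant under coordinate permutations. Up to permutation and overall sign, $\Omega_3$ has five nonzero vectors, and the three parts of $T_1$ contribute to $\hat T_1$ as follows.

| $w$ | 100 | 110 | 130 | 111 | 113 |
|---|---|---|---|---|---|
| first part | 2 | 0 | 0 | −2 | −2 |
| second part | 0 | −2 | 2 | 0 | 0 |
| third part | −2 | 2 | −2 | −6 | 2 |
| $\hat T_1(w)$ | 0 | 0 | 0 | −8 | 0 |

In Gray coordinates, the surviving component at $\pm111$ corresponds to the three-party expression of Mermin (1990).

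Let $T_2,T_3,T_4$ be obtained from $T_1$ by negating the first, second and third coordinate, respectively. Put $w_1=111$, $w_2=311$, $w_3=131$ and $w_4=113$. Let $O=\{200,020,002,222\}$, and define
$$
Q_l=2B_3-T_l\quad(1\le l\le4),\qquad Q_0=3B_3-2O .
$$
On $\Omega_3$, the function $\hat O$ equals 4 at the origin, $-4$ on $\{1,3\}^3$ and 0 elsewhere. The pairs $\pm w_l$ partition $\{1,3\}^3$. Therefore, on $\Omega_3$,
$$
\hat Q_l=4\delta_0+8\cdot1_{\{\pm w_l\}}\ge0\quad(1\le l\le4),\qquad \hat Q_0=\hat Q_1+\hat Q_2+\hat Q_3+\hat Q_4 . \tag{5}
$$
The gain comes from the fact that $Q_1(0)+\dots+Q_4(0)=4$, whereas $Q_0(0)=3$.

**Rule 2.** *Let $W_1,\dots,W_4$ be subgroups of $B_n$, any two of which meet only in $0$. There is a symmetric integer-valued function $P$ on $Z_4^{3+n}$ such that*

1. *$\hat P\ge0$ on $\Omega_{3+n}$, and $\hat P(0)=4(|W_1|+\dots+|W_4|)$;*
2. *$P(0)=3$, and $P$ is at most $3$ times the indicator of $B_3\times(W_1\cup\dots\cup W_4)$.*

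Rule 2 can be applied on $t$ disjoint triples of coordinates without increasing $\sigma$.

**Theorem 1.** *Let $p,d,\sigma,u$ be as in (3). Let $t$ be an integer with $0\le 3t\le p$, and put $h=\lfloor(p-3t)/2\rfloor$. Suppose that the binary expansion of $u$ contains at least $4t$ of the terms $2^2,2^3,\dots,2^{h+2}$, and that one of the following holds:*

*(a) $\sigma\ge3$ and $b(u)=4t$;*

*(b) $\sigma\ge3+\sqrt{2p}$;*

*(c) $t=0$ and $\sigma\ge b(u)$.*

*Then for every $m\ge g(p,d)-t$ there is a $2^{m-p}$ design $D(f)$ with $R(D(f))\ge d$. In case (c) it is regular.*

Case (c) is the result of Solomon and Stiffler, and is included for later use. The next example uses overlapping subgroups to reach the fraction studied by Phoa (2012).

**Example 1.** In $B_3$, take $W_1=B_3$, $W_2=\{000,200\}$, $W_3=\{000\}$ and $W_4=\{000,020,002,022\}$. Let $T_{12}$ be the set of $x\in Z_4^3$ with $x_1+x_2+x_3=2$ and $x_1$ even. Define $T_{14}$ in the same way with $x_3$ even. Each is a coset of a subgroup of order 8, and on $\Omega_3$ we have $\hat T_{1l}=8\delta_0-8\cdot1_{\{\pm w_1,\pm w_l\}}$.

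Define $f$ on $Z_4^3\times Z_4^3$ by
$$
f(\cdot,v)=\begin{cases}2O,& v=0,\\ B_3+T_{1l},& v\in W_l\setminus\{0\},\ l=2,4,\\ B_3+T_1,&\text{for the other three }v\in B_3,\\0,&v\notin B_3.\end{cases}
$$
By (5), for $v\in B_3$ the transform of $f(\cdot,v)$ on $\Omega_3$ is $24\delta_0-\sum_{l:\,v\in W_l}\hat Q_l$. Hence $\hat f=192\,\delta_0-\sum_l\hat Q_l\otimes\hat W_l$ on $\Omega_6$. Thus $m=132$, and $\hat f\le0$ on $\Omega_6\setminus\{0\}$.

Rule 1 gives a $2^{132-6}$ design of resolution at least 66. No regular design has these parameters, because $g(6,66)=133$.

## 4. Application to the comparison with regular designs

Doubling the run size of a regular design lowers the bound (2) by only $\sigma$. Theorem 1 goes below that bound by an amount proportional to $p$ while $\sigma$ stays equal to 3. A regular design therefore needs many doublings to catch up.

**Theorem 2.** *(a) Let $p\ge11$, $t=\lfloor p/11\rfloor$, and*
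$$
d=3\cdot2^{p-1}-2(16^t-1),\qquad m=2d+3t-3 .
$$
*There is a $2^{m-p}$ design $D$ with $R(D)\ge d$. It has more than $2^m/m$ runs, and*
$$
S(D)\ge1+\frac t3>\frac{\log_2m}{33}.
$$

*(b) There is an absolute constant $c>0$ such that, for all $m$ outside a set of natural density zero, some design $D$ with $m$ factors has $S(D)\ge c\sqrt{\log m}$.*

**Example 2.** For $p=44$ we have $t=4$, so $S(D)\ge7/3$. Since $S(D)$ is here a power of two, a regular design needs at least four times as many runs. For $p=110$ it needs at least eight times as many.

The following bound holds for all two-level designs, however they are constructed.

**Theorem 3.** *If $D$ has $m$ factors and $\mu2^m$ runs, then*
$$
S(D)\le2+\frac{2\log_2m+4}{\mu m}.
$$
*In particular, $S(D)\le2\log_2m+6$ if $D$ has at least $2^m/m$ runs.*

Thus Theorem 2(a) has the best possible order among designs with at least $2^m/m$ runs.

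We next ask how much resolution a regular design loses when it is allowed only a constant multiple of the runs. This needs a much stronger bound than (2). Define the Hermite polynomials by $H_0=1$, $H_1=z$ and $H_{j+1}=zH_j-jH_{j-1}$.

**Theorem 4.** *Fix an integer $a\ge1$ and a number $\eta$ with $0<\eta<2^{-a-1}$. Put $\varepsilon=\min(\eta,2^{-a-1}-\eta)$. Fix $z>(a+\eta)/\sqrt{\varepsilon(1-\varepsilon)}$, and let $r$ be the least integer with $H_{r+1}(z)\le0$. There is $c>0$ such that, for all large $p$ for which $m=(a+\eta)2^p$ is an integer, every regular $2^{m-p}$ design has resolution at most*
$$
m/2-c\,m^{1/(2r+1)} .
$$

The closest earlier result is Theorem 1.6 of Jin et al. (2025), on the second eigenvalue of dense simple graphs, which has exponent $1/4-o(1)$. Simple graphs correspond to generator matrices without repeated columns. Here $m>2^p$ forces repetitions, and our proof is different.

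**Theorem 5.** *For every $L\ge1$ there are constants $\alpha,\gamma,c>0$ with the following property. For all large $p$, there is a $2^{m-p}$ design $D$ with $m=\alpha2^p$ and $R(D)\ge m/2$, while every regular design with $m$ factors and at most $L\,2^{m-p}$ runs has resolution at most $m/2-c\,m^\gamma$.*

**Example 3.** For $L=1$ one may take $\alpha=33/16$ and $\gamma=1/49$. With $f$ as in Example 1, Rule 1 applied to $f\otimes B_{p-6}$ gives the design for every $p\ge6$.

In Theorem 4 take $a=2$ and $\eta=\varepsilon=1/16$. We need $z^2>72.6$, so let $z^2=73$. Suppose that $H_1(z),\dots,H_{25}(z)$ were all positive. The ratios $y_j=H_j/(zH_{j-1})$ satisfy $y_{j+1}=1-j/(73y_j)$. Starting from $y_{19}\le1$, we find that $y_{20},\dots,y_{24}$ are at most $0.74$, $0.63$, $0.55$, $0.46$ and $0.32$. Then $y_{25}<0$, a contradiction. Hence $r\le24$.

## 5. Summary

Among two-level designs with at least $2^m/m$ runs, the saving over regular designs is at most of order $\log m$, and this order is attained for infinitely many $m$. The saving is unbounded along almost all $m$. For suitable $m$, a regular design with any fixed multiple of the runs still loses a power of $m$ in resolution.

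By Rule 1, the $2^p$ branches of each of our designs partition the full factorial into arrays of strength $d-1$. So Theorem 2(a) also gives resilient functions with at least $\log_2\log_2m-O(1)$ more output bits than any linear function of the same length and resiliency.

For designs with far fewer than $2^m/m$ runs, Theorem 3 leaves room for larger savings, and we do not know whether they occur. The constants $1/33$ and $1/49$ are not claimed to be optimal.

## 6. Proofs

### 6.1. Proof of Rules 1 and 2

Changing one factor of a pair changes its $z$ by $+1$, and changing the other changes $z$ by $-1$. So the $m$ single-factor changes of a run shift $\pi$ by the elements $x\in Z_4^p$, each exactly $f(x)$ times.

It follows that $\mathrm i^{\,w\cdot\pi}$ is an eigenfunction of the adjacency operator of the $m$-cube, with eigenvalue $\hat f(w)=m-2k_w$. That eigenspace is spanned by the products of exactly $k_w$ factors.

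The indicators of $\{0,1\}$ and $\{2,3\}$ on $Z_4$ have mean $1/2$ and are orthogonal to the character $z\mapsto(-1)^z$. Hence the indicator of $\pi^{-1}(\{0,1\}^p+v)$ has the form
$$
2^{-p}+\sum_{w\in\Omega_p\setminus\{0\}}c_w\,\mathrm i^{\,w\cdot\pi}.
$$
The sum involves only products of at least $d$ factors. So the indicator has mean $2^{-p}$ and is orthogonal to all products of $1,\dots,d-1$ factors. This proves Rule 1.

For Rule 2, put $P(x,0)=Q_0(x)$, put $P(x,v)=Q_l(x)$ for $v\in W_l\setminus\{0\}$, and put $P=0$ elsewhere. Property 2 holds because $Q_0(0)=3$, $Q_0\le3B_3$ and $Q_l\le2B_3$. By (5), on $\Omega_{3+n}$,
$$
\hat P=\hat Q_0\otimes1+\sum_{l=1}^4\hat Q_l\otimes(\hat W_l-1)=\sum_{l=1}^4\hat Q_l\otimes\hat W_l .
$$
This gives property 1. ∎

### 6.2. Proof of Theorem 1

Split the $p$ coordinates into $t$ triples and $n=p-3t$ further coordinates. Select $4t$ terms $2^j$ of $u$ with $2\le j\le h+2$.

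Suppose $t\ge1$. The group $B_n$ contains a copy of the additive group of $GF(2^h)^2$. The one-dimensional $GF(2^h)$-subspaces of this copy meet pairwise only in $0$, and there are $2^h+1\ge h+1\ge4t$ of them. For each selected term $2^j$, choose a subgroup of order $2^{j-2}$ in one of these subspaces, using a different subspace each time.

Divide these subgroups into $t$ sets of four. Apply Rule 2 to the $s$th set, using the $s$th triple and the last $n$ coordinates. Extend the resulting function to $Z_4^p$ by setting it to zero unless all other triples vanish, and call it $P_s$. The sets in property 2 lie in $B_p$, and for different $s$ they meet only in $0$. Therefore
$$
\sum_sP_s\le3B_p\quad\text{away from }0,\qquad \sum_sP_s(0)=3t .
$$

For each of the other $b(u)-4t$ terms $2^j$ of $u$, choose a subgroup $U_j\le B_p$ of order $2^j$ by the method of Belov, Logachev and Sandimirov (1974). Identify $B_p$ with the binary polynomials of degree less than $p$, and let $U_j$ consist of the multiples of an irreducible polynomial of degree $p-j$. These degrees are distinct and positive. If a nonzero polynomial lies in $e$ of the $U_j$, then $e(e+1)/2<p$, so $e<\sqrt{2p}$.

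Put $\lambda=m-2d$. By (4), $\lambda\ge b(u)-t-\sigma$. Define the symmetric function
$$
f=\sigma B_p-\sum_sP_s-\sum_jU_j+\lambda\delta_0 .
$$
Each of (a), (b) and (c) gives $f\ge0$ away from the origin. At the origin,
$$
f(0)=\sigma-3t-(b(u)-4t)+\lambda\ge0 .
$$
So $f$ is a frequency vector, and $\hat f(0)=\sigma2^p-u+\lambda=m$.

For nonzero $w\in\Omega_p$ we have $\hat B_p(w)=0$, $\hat P_s(w)\ge0$ and $\hat U_j(w)\ge0$. Hence $\hat f(w)\le\lambda$ and $k_w\ge d$, so Rule 1 applies.

In case (c), $f$ is supported on $B_p$. Then $\pi$ is a homomorphism into $B_p$ and $D(f)$ is its kernel, which is a regular design. ∎

### 6.3. Proof of Theorem 2

We first show that a $2^{m-p}$ design $D$ with $R(D)\ge d$ and $m<g(p,d)$ satisfies
$$
S(D)\ge1+\frac{g(p,d)-m}{\sigma}. \tag{6}
$$
Consider a regular design with $m$ factors, resolution at least $d$ and $2^{m-p+l}$ runs, where $l\le p$. By (2), $l\ge1$. Since $\lceil d/2^j\rceil\le\sigma2^{p-1-j}$ for $j<p$, the same bound gives
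$$
m\ge g(p-l,d)\ge g(p,d)-\sigma(2^l-1).
$$
This proves (6).

(a) Here $\sigma=3$ and $u=2^2+2^3+\dots+2^{4t+1}$. Also $h\ge4t$, and $m=g(p,d)-t$ by (4). Theorem 1(a) supplies $D$, and (6) gives $S(D)\ge1+t/3$. Finally, $2^p<m<2^{p+2}$ and $1+t/3>(p+2)/33$.

(b) Let $I_p$ be the set of integers $m$ with $2\sqrt p\,2^p\le m<2\sqrt{p+1}\,2^{p+1}$. Take $p$ large and $t=\lfloor p/30\rfloor$. For $m\in I_p$, let $d$ be the largest integer with $g(p,d)-t\le m$.

Let $v(d)$ be the exponent of 2 in $d$. Then $g(p,d+1)-g(p,d)=1+\min(v(d),p-1)$. So each $d$ arises from at most $p$ values of $m$, and
$$
g(p,d)-t\le m\le g(p,d)-t+\min(v(d),p-1).
$$
Together with (4), this gives $2d=m+O(p)$. Hence $3+\sqrt{2p}\le\sigma\le6\sqrt p$.

Call $d$ *good* if $v(d)\le t/2$ and $u$ contains at least $4t$ of the terms $2^2,\dots,2^{h+2}$. For good $d$, Theorem 1(b) and (6) give a design with $m$ factors and
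$$
S(D)\ge\frac{t}{12\sqrt p}\ge c\sqrt{\log m}.
$$

As $d$ runs through the residues modulo $2^{p-1}$, the number $u$ runs through the even residues modulo $2^p$. There are $h+1\ge0.45p$ eligible digits, and only $4t\le0.14p$ ones are required. By Hoeffding's inequality, an exponentially small proportion of residues (in $p$) fail this requirement. The same is true of the requirement $v(d)\le t/2$.

Since $d=O(\sqrt p\,2^p)$ and each $d$ arises at most $p$ times, only $o(|I_p|)$ elements of $I_p$ give a $d$ that is not good. The endpoints of $I_p$ have bounded ratio, so the exceptional set has density zero. ∎

### 6.4. Proof of Theorem 3

If $D$ has no words, it is a replicated full factorial and $S(D)\le1$. Otherwise put $d=\max(\lfloor R(D)\rfloor,\lceil m/2\rceil)$ and $s=2d-m\ge0$. Then $m\le2d\le2m$. Either $d=\lfloor R(D)\rfloor$ and (1) applies, or $s\le1$. In both cases $s\le2d\mu+1$.

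Let $\ell=\log_2(2m)$, and let $p$ be the largest integer with $2^p(s+\ell)\le2d$. Then
$$
2^{-p}<\frac{s+\ell}{d}\le2\mu+\frac{2\log_2m+4}{m}.
$$
It remains to find a regular design with $m$ factors, resolution at least $d$ and at most $2^{m-p}$ runs. If $p\le0$, take the full factorial.

If $p\ge1$, then $b(u)\le p\le\ell$, so $\sigma\ge s+\ell\ge s+b(u)$. By (4), $g(p,d)\le m$, and Theorem 1(c) supplies the design. ∎

### 6.5. Proof of Theorem 4

The integer $r$ exists. Indeed, while $H_0(z),\dots,H_j(z)$ are positive we have $H_j\le zH_{j-1}$, and so $H_{j+1}\le(z^2-j)H_{j-1}$. Also $r\ge1$.

For real functions on an elementary abelian 2-group, write $\psi\succeq\psi'$ if all Fourier coefficients of $\psi-\psi'$ are nonnegative. The functions $\psi\succeq0$ are closed under products, and satisfy $0\le E\psi\le\psi(0)$, where $E$ denotes the mean.

The following lemma is an approximate version of the usual projection proof of (2).

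**Lemma.** *Suppose that $\psi\succeq0$, $\psi(0)<a+3/2$ and $E\psi=1-\eta'$, where $0<\eta'<2^{-a-1}$. Then some value of $\psi$ is at distance at least $\min(\eta',2^{-a-1}-\eta')$ from the integers.*

*Proof.* Suppose that all values are within $\beta$ of an integer, where $\beta$ is smaller than this minimum. For $0\le j\le a+1$ we construct $\psi_j\succeq0$ and an integer-valued $\zeta_j$ with
$$
E\psi_j=1-2^j\eta',\qquad|\psi_j-\zeta_j|\le2^j\beta,\qquad\zeta_j(0)\le a+1-j .
$$
Take $\psi_0=\psi$, and let $\zeta_0$ be its rounding.

For $j\le a$ we have $E\zeta_j\le1-2^j(\eta'-\beta)<1$, so $\zeta_j(y)\le0$ for some $y$. Put
$$
\psi_{j+1}(x)=\psi_j(x)+\psi_j(x+y)-1,
$$
and define $\zeta_{j+1}$ from $\zeta_j$ in the same way. Each nonconstant Fourier coefficient is multiplied by 0 or 2, and the new mean is $1-2^{j+1}\eta'>0$. So all the conditions persist.

At the last stage, $1-2^{a+1}\eta'=E\psi_{a+1}\le\psi_{a+1}(0)\le2^{a+1}\beta$. This contradicts the choice of $\beta$. ∎

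Let a regular $2^{m-p}$ design have resolution $d$. Put $N=2^p$ and $\lambda=\max(0,m-2d)$. We may assume $\lambda\le\sqrt N$, since otherwise the conclusion holds.

Take a $p\times m$ binary generator matrix of the defining contrast subgroup, and let $n(x)$ be the number of columns equal to $x\in Z_2^p$. The word indexed by $w\neq 0$ has length $\frac12\big(m-\sum_xn(x)(-1)^{w\cdot x}\big)\ge d$. Define
$$
\varphi(x)=a+1-n(x)+\lambda\delta_0(x)=\sum_w\nu(w)(-1)^{w\cdot x}.
$$
Then $\varphi$ is integer-valued, and
$$
\nu\ge0,\qquad\nu(0)=1-\eta+\lambda/N,\qquad\varphi\le a+1+\lambda\delta_0 . \tag{7}
$$
Write $\nu(C)=\sum_{w\in C}\nu(w)$. Fix $s,\tau>0$, independent of $p$, with
$$
zs>a+\eta,\qquad s^2+r\tau^2<\varepsilon(1-\varepsilon).
$$

*Step 1: removing large coefficients.* For a subspace $X$, the mean of $\varphi$ on $X^\perp$ is $\nu(X)$. By (7),
$$
\nu(X)\le a+1+|X|/\sqrt N. \tag{8}
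$$
Start with $X=\{0\}$. As long as some coset $C\ne X$ has $\nu(C)>\tau$, replace $X$ by $X\cup C$. Each step doubles $|X|$ and increases $\nu(X)$ by more than $\tau$. For large $p$, (8) forces the process to stop in fewer than $\lceil(a+2)/\tau\rceil$ steps.

We obtain a subspace $X$ of bounded size with $\nu(C)\le\tau$ for every coset $C\ne X$. Put $K=X^\perp$ and $V=\sum_{C\ne X}\nu(C)^2$.

*Step 2: a lower bound on $V$.* Let $\psi(x)$ be the mean of $\varphi$ on $x+K$. Then $\psi(x)=\sum_{w\in X}\nu(w)(-1)^{w\cdot x}$. By (7) and (8), the Lemma applies for large $p$ with $\eta'=\eta-\lambda/N$. So on some coset $x+K$, the mean of $\varphi$ is at distance at least $\varepsilon-o(1)$ from the integers.

An integer-valued variable whose mean is at distance $\beta$ from the integers has variance at least $\beta(1-\beta)$. On the other hand, the variance of $\varphi$ on $x+K$ is
$$
\sum_{C\ne X}\Big(\sum_{w\in C}\nu(w)(-1)^{w\cdot x}\Big)^2\le V .
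$$
Hence $V\ge\varepsilon(1-\varepsilon)-o(1)$, and $V-r\tau^2\ge s^2$ for large $p$.

*Step 3: a test function.* This step is a weighted form of the Hamming-ball argument of Friedman and Tillich (2005) and Navon and Samorodnitsky (2009).

Work on $K$, whose characters $\chi_C$ are indexed by the cosets $C$ of $X$. There
$$
\varphi=\nu(X)+\xi,\qquad \xi=\sum_{C\ne X}Y_C,\qquad Y_C=\nu(C)\chi_C .
$$
Let $e_j\succeq0$ be the $j$th elementary symmetric polynomial in the $Y_C$, with $e_0=1$ and $e_{-1}=0$. Since $Y_C^2=\nu(C)^2$, for $0\le j\le r$ we have
$$
\xi e_j=(j+1)e_{j+1}+\sum_{|A|=j-1}\Big(V-\sum_{C\in A}\nu(C)^2\Big)\prod_{C\in A}Y_C\ \succeq\ (j+1)e_{j+1}+s^2e_{j-1}.
$$

Put $q=\sum_{j=0}^rH_j(z)s^{-j}e_j$. Then $q\succeq1$, so $E_Kq^2\ge1$. We have $jH_{j-1}+H_{j+1}=zH_j$ for $j<r$, and $rH_{r-1}\ge zH_r$ because $H_{r+1}(z)\le0$. Collecting the coefficient of each $e_j$ therefore gives $\xi q\succeq zs\,q$.

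Multiply by $q$ and take means. By (7),
$$
(1-\eta+zs)E_Kq^2\le E_K(\varphi q^2)\le(a+1)E_Kq^2+\frac{\lambda q(0)^2}{|K|}.
$$
Thus $\lambda q(0)^2\ge(zs-a-\eta)|K|>0$, and in particular $\lambda\ge1$.

Also $e_j(0)\le\xi(0)^j\le(a+1+\lambda)^j$, so $q(0)=O(\lambda^r)$. Since $K$ has bounded index, $\lambda^{2r+1}$ is at least a positive constant times $N$. As $d=(m-\lambda)/2$, the theorem follows. ∎

### 6.6. Proof of Theorem 5

Let $j$ and $y$ be positive integers, to be chosen below. Put $J=y4^j$ and $p=3j+n$, where $n\ge J-1$.

List the $4^j$ functions $Q_{l_1}\otimes\dots\otimes Q_{l_j}$ on $Z_4^{3j}$, with $l_1,\dots,l_j\in\{1,2,3,4\}$. Repeat the list $y$ times to obtain $G_1,\dots,G_J$. Each satisfies $|G_e|\le2^j$. By (5), $\hat G_e\ge0$ on $\Omega_{3j}$ and $\hat G_e(0)=4^j$. Also by (5), the sum of a complete list has the same transform on $\Omega_{3j}$ as $Q_0^{\otimes j}$.

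Choose subgroups $B_n=W_1\supset\dots\supset W_J$, where $W_e$ has index $2^{e-1}$. For $v\in B_n$, the sum $\sum_{e:\,v\in W_e}G_e$ consists of at most $y$ complete lists and fewer than $4^j$ further terms. Replace each complete list by $Q_0^{\otimes j}$, and call the result $F_v$. Since $0\le Q_0\le3B_3$,
$$
F_v\le y3^jB_{3j}+8^j .
$$

Define a frequency vector by $f_0(x,v)=y3^jB_{3j}(x)+8^j-F_v(x)$ for $v\in B_n$, and $f_0(x,v)=0$ otherwise. On $\Omega_p$,
$$
\hat f_0=(y3^j+64^j)2^p\delta_0-\sum_{e=1}^J\hat G_e\otimes\hat W_e .
$$
Let $f=f_0+\sum_{e=1}^{j-1}(B_p-U_e)$, where $U_e$ is a subgroup of index $2^e$ in $B_p$. Then $f$ is a frequency vector with $\hat f\le0$ on $\Omega_p\setminus\{0\}$. Summing the geometric series gives
$$
m=\hat f(0)=(a+2^{-b})2^p,\qquad a=y3^j+64^j+j-2,\qquad b=y4^j+j-1 .
$$
By Rule 1, $D(f)$ is a $2^{m-p}$ design with $R(D(f))\ge m/2$.

Fix an integer $l\ge0$ with $2^l\ge L$. As $y\to\infty$, the ratio $b/a$ tends to $(4/3)^j$. So $j$ and $y$ can be chosen with $b>2^la+l+1$.

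Consider a regular design with $m$ factors and at most $L\,2^{m-p}$ runs. Its defining contrast subgroup contains a subgroup of dimension $p-l$. That subgroup defines a regular $2^{m-(p-l)}$ design whose resolution is at least as large. Now
$$
m=(2^la+2^{l-b})\,2^{p-l},\qquad 0<2^{l-b}<2^{-2^la-1},
$$
so Theorem 4 applies to this design and gives the stated bound. ∎
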